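# From Knowledge to Overfitting: A Cube-Root Law for Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy lets a dataset be reused adaptively without overfitting, but in high dimension $n$ records support only about $n^2$ queries. The classical attacks that establish this limit require an analyst who already knows the data distribution. We determine how much of that knowledge is needed. If the analyst holds $K$ nats of information about a distribution on $d$-bit records, then the sample complexity of answering $k$ adaptive statistical queries to accuracy $\alpha$ is

$$\frac1{\alpha^2}+\min\Big\{\frac{K^{1/3}}{\alpha^{4/3}},\ \frac{\sqrt d}{\alpha^2},\ \frac{\sqrt k}{\alpha}\Big\},$$

up to a factor $(d/\alpha)^{o(1)}\operatorname{polylog}k$. At constant accuracy and polynomial dimension, $n$ records therefore withstand $\exp(n^{\Omega(1)})$ queries from any analyst with $n^{3-\Omega(1)}$ bits of side information, and the exponent $3$ is optimal. The main tool is a new information inequality that transfers predictability from reused data to fresh data. As an application, we obtain distribution-free guarantees for all analysts of bounded description length.

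## 1 Introduction

When conclusions drawn from a dataset remain valid on new data is a basic question of learning theory. It becomes harder when the dataset is reused, because each analysis may be chosen in light of the previous ones.

The most general answers limit the information that the analyses extract from the sample. Dwork et al. (2015a) and Bassily et al. (2016) did so through differential privacy. Dwork et al. (2015b) introduced max-information for the same purpose, and Rogers et al. (2016) and Lampert, Cairney-Leeming and Zakerinia (2026) bounded it for the relaxed privacy notions used in practice. For statistical queries, the worst case is now understood up to logarithmic factors: the mechanisms of Gribelyuk et al. (2026) match lower bounds that originate with Hardt and Ullman (2014) and Steinke and Ullman (2015); see also Lyu and Talwar (2024). In high dimension, $k$ adaptive queries need about $\sqrt k$ records, whereas $\log k$ suffice for non-adaptive ones.

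That worst case, however, is realized by an analyst who knows the distribution exactly and so has no use for the data. Elder (2016) therefore proposed a model in which analyst and mechanism share a prior and nothing else. He asked whether the non-adaptive rate is attainable there, showed that a broad family of mechanisms fails to attain it, and suggested limited side information as the next case to study. Nissim, Stemmer and Tsfadia (2023) proved that this model remains hard for efficient mechanisms under public-key assumptions. We know of no published bound that improves on the worst case for general priors, at any level of side information.

In this work, we determine the whole trade-off between the analyst's knowledge and the cost of reusing data. **In Section 3, we show that the sample complexity grows as the cube root of the analyst's information about the distribution, until it reaches the worst-case rate.** Upper and lower bounds agree in all four parameters up to a subpolynomial factor.

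**In Section 4, we construct the mechanism behind the upper bound.** Its core is a summary of the data, computed from a number of records subpolynomial in the dimension, that leaves no secret common to the population.

Finally, **in Section 5, we remove the prior and obtain guarantees for every data distribution** against analysts of bounded description length.

## 2 Background

This section fixes the model and notation. Appendix A states the known results that we use. Logarithms are natural, and $c,C,C_0,\dots$ denote positive absolute constants.

**Adaptive Data Analysis.** Records lie in $\mathcal X=\{0,1\}^d$. A *query* is a function $q:\mathcal X\to[0,1]$. We write $q(P)$ for its mean under a distribution $P$, and $q(B)$ for its average over a tuple $B$ of records.

A distribution $P$ is drawn from a public prior $\pi$, and a *mechanism* receives $n$ i.i.d. records from $P$. An *analyst* asks $k$ queries, each after seeing the previous answers. The interaction is *$\alpha$-accurate* if every query $q$ receives an answer within $\alpha$ of $q(P)$. Both parties are computationally unbounded. Throughout, $k\ge3$ and $0<\alpha\le1/200$.

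**Side Information.** The analyst knows $\pi$ and the mechanism. It also holds a private random variable $U$, which includes its random coins. Given $P$, this variable is independent of the mechanism's records and coins. The analyst is *$K$-informed* if $I(U;P)\le K$. For example, $U$ could be a model with a $K$-bit description that was trained on other data from $P$.

Let $n^*(K,d,k,\alpha)$ be the least $n$ such that, for every prior, some mechanism is $\alpha$-accurate with probability at least $9/10$ against every $K$-informed analyst. The mechanism may depend on $\pi$ and the four parameters, but not on the analyst or on how $U$ is generated. Elder's model is the case $K=0$, and $K=\infty$ allows the analyst to know $P$.

**Fresh Data and Garblings.** Records are *fresh* if, given $P$, they are i.i.d. from $P$ and independent of all variables introduced before them. A *block* is a tuple of records. A *garbling* of some records is a finite-valued randomized function of them.

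## 3 From Side Information to Sample Complexity

We now state our main results. All proofs are in Appendix B. For a sufficiently large constant $C$, put

$$\Gamma:=(\log k)^{C}\exp\Big(C\sqrt{\log(d/\alpha)\,\log\log(d/\alpha)}\Big).$$

**Theorem 1.** *For all $K\ge0$ and $d\ge1$,*

$$n^*(K,d,k,\alpha)\le\Gamma\cdot\Big(\frac1{\alpha^2}+\frac{K^{1/3}}{\alpha^{4/3}}\Big).$$

**Discussion.** The bound is polylogarithmic in the number of queries and subpolynomial in the dimension. For $K\le\alpha^{-2}$, it is the non-adaptive rate up to the factor $\Gamma$.

Max-information bounds yield generalization when the analyst's information about the *sample* is at most about $\alpha^2n$. Theorem 1 tolerates information about the *distribution* up to about $\alpha^4n^3$.

The next result shows that this is the limit. Write

$$\mathcal R:=\frac1{\alpha^2}+\min\Big\{\frac{K^{1/3}}{\alpha^{4/3}},\ \frac{\sqrt d}{\alpha^2},\ \frac{\sqrt k}{\alpha}\Big\}.$$

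**Theorem 2.** *If $d\ge C\log(1/\alpha)$, then $n^*(K,d,k,\alpha)\ge c\,\mathcal R$.*

Together with the worst-case upper bounds in Fact A.4, the two theorems give the characterization.

**Corollary 3.** *If $d\ge C\log(1/\alpha)$, then $c\,\mathcal R\le n^*(K,d,k,\alpha)\le\Gamma\,\mathcal R$.*

**Discussion.** Theorem 2 uses established techniques. It combines the encrypted fingerprinting attack of Steinke and Ullman (2015) with reconstruction, as in Bun, Ullman and Vadhan (2014) and Lyu and Talwar (2024), and counts the key bits that the analyst must know. At constant accuracy these are $O(n)$ keys of $O(n^2)$ bits each.

Our main contribution is the converse. In polynomial dimension, no attack with polynomially many queries can defeat all mechanisms using polynomially less knowledge.

## 4 A Mechanism That Attains the Cube-Root Rate

The mechanism first turns part of the data into a predictor. It then checks the predictions against a private holdout.

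### 4.1 Summaries That Leave No Common Secrets

Informally, a *common secret* is a variable about which one fresh block reveals a lot, while further records add almost nothing. Put

$$\Lambda(D):=\Big\lceil\exp\big(C_0\sqrt{\log D\,\log\log D}\big)\Big\rceil.$$

**Theorem 4.** *Let $b\ge1$ be an integer, $D\ge\max\{bd,16\}$ and $\Lambda=\Lambda(D)$. For every prior, there is a garbling $Z$ of at most $\Lambda b$ records with the following property. For every random variable $V$ jointly distributed with $(P,Z)$,*

$$I(V;B\mid Z)\le\Lambda\cdot I(V;S\mid B,Z)+6,\tag{1}$$

*where $B$ and $S$ are disjoint fresh blocks of $b$ and $\Lambda b$ records.*

**Discussion.** Theorem 4 is related to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), which reduces correlations by conditioning on raw records and needs a number of them linear in $d$.

Raw records can also create common secrets, as in the coding examples of Elder (2016). Suppose that records are random points on the graph of a random degree-$m$ polynomial over a large field. Given $m$ records, one more almost always determines the polynomial, and later ones add nothing. Hence (1) fails if $Z$ consists of those $m$ records.

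Our summary instead repeatedly selects a nearly largest common secret and publishes a posterior sample of it. The selection uses an information-bottleneck objective (Tishby, Pereira and Bialek, 1999). The key step, Lemma B.1, shows that such a sample can be predicted from fresh data. Its proof uses conditionally independent copies, a device familiar from Zhang and Yeung (1998).

### 4.2 Answering Adaptive Queries

Algorithm 1 uses parameters $b,\Lambda,E,\tau,\ell$, which are set in (6). Its predictor is a version of the median mechanism of Roth and Roughgarden (2010). A *monitor* is the noisy threshold test of the sparse vector technique; see Appendix A.

> **Algorithm 1**
>
> 1. Draw $e$ uniformly from $\{1,\dots,E\}$, and start with an empty history.
> 2. Run $e$ epochs. In each, apply Theorem 4 to the posterior given the history, using new records, and append the summary to the history. In each epoch but the last, then append $(\Lambda+1)b$ new raw records.
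> 3. Let $Z$ consist of $e$ and the history. Let $\nu$ be the law of a fresh block of $b$ records given $Z$, and set $A\leftarrow\mathcal X^b$. Start the *outer monitor*, with threshold $\alpha/2$ and scale $200\Lambda\tau$.
> 4. For each query $q$, obtain an estimate $\mu$ from the holdout of Lemma B.4, and proceed as follows.
>    - (a) Let $v$ be the smallest median of $q(B)$ for $B\sim\nu(\cdot\mid A)$. If $\nu(A)=0$, let $v=0$.
>    - (b) Give the monitor $s(\mu-v)$ for $s=+1$ and, if there is no alarm, for $s=-1$.
>    - (c) If sign $s$ raises an alarm, set $A\leftarrow\{B\in A:s(q(B)-v)>0\}$. Halt if this is the $\ell$-th alarm overall, and otherwise return to (a).
>    - (d) If neither sign raises an alarm, answer $v$.

**Discussion.** All epochs together reveal at most $K$ nats about $U$. At a random epoch, the next raw records therefore reveal only $K/E$ nats. Inequality (1) converts this into a bound of about $K/E$ on the number of alarms.

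Ignoring subpolynomial factors, the epochs cost $E/\alpha^2$ records, and the holdout costs $1/\alpha^2+\sqrt{K/E}/\alpha$. Balancing these gives the cube root. The holdout is the hierarchical construction of Gribelyuk et al. (2026). We prove the form that we need, in which the cost depends on the number of alarms.

## 5 Distribution-Free Guarantees for Analysts of Bounded Description Length

A minimax argument removes the prior.

**Theorem 5.** *For every collection of at most $e^K$ randomized analysts, there is a mechanism using $n^*(K,d,k,\alpha/2)$ records that is $\alpha$-accurate with probability at least $9/10$, for every distribution $P$ and every analyst in the collection. If $d\ge C\log(1/\alpha)$, then some such collection requires $c\,\mathcal R$ records.*

**Discussion.** The collection may contain all analysts whose program and stored data fit into $K$ bits, with unlimited running time, working memory and randomness. The analyst may be chosen with knowledge of $P$.

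## 6 Conclusion

We determined, up to a subpolynomial factor, how the cost of reusing data depends on what the analyst knows about the distribution. In polynomial dimension and at constant accuracy, enforcing the quadratic limit on the number of queries requires essentially cubic side information.

Several limitations remain. The mechanism is computationally inefficient, which is unavoidable under the assumptions of Nissim, Stemmer and Tsfadia (2023). We treat only a constant failure probability. Our method also leaves a factor $\exp(O(\sqrt{\log d\log\log d}))$ between the bounds, so the characterization is informative only when this factor is small compared with $\mathcal R$.

### AI Use Statement

This manuscript, including its proofs, was written by an AI system. It has not been formally verified.

## References

- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
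- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015a.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015b.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- C. H. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.
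- X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. arXiv:2305.15452, 2023.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.
- A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. *Allerton*, 1999.
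- S. Vadhan, T. Wang. Concurrent composition of differential privacy. *TCC*, 2021.
- Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 1998.

## A Extended Background

An algorithm is *$(\epsilon,\delta)$-differentially private* (DP) if replacing one record changes the probability of any output event from $p$ to at most $e^\epsilon p+\delta$.

A *monitor* with threshold $\theta$ and scale $\sigma$ draws $\zeta\sim\mathrm{Lap}(2\sigma)$ initially and after each alarm. On input $y$, it draws $\zeta'\sim\mathrm{Lap}(4\sigma)$ and raises an alarm if $y+\zeta'\ge\theta+\zeta$. A *round* consists of the tests that use one draw of $\zeta$.

**Fact A.1** (sparse vector; Dwork and Roth, 2014, Section 3.6). *If two input sequences differ by at most $\Delta$ in each coordinate, then the probabilities of any outcome sequence of one round differ by a factor of at most $e^{\Delta/\sigma}$. Over at most $t$ tests, all differences $|\zeta'-\zeta|$ are at most $6\sigma L$, except with probability $2te^{-L}$.*

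**Fact A.2** (advanced composition, in the concurrent form of Vadhan and Wang, 2021). *Let $\epsilon\le1\le L$. Any adaptive interleaving of $t$ interactive mechanisms, each of them $(\epsilon/(4\sqrt{tL}),0)$-DP, is $(\epsilon,e^{-L})$-DP.*

**Fact A.3** (data processing for relative entropy). *Suppose that an event has probability $p$ under the law of $(V,B,Z)$, and probability at most $2^{-\ell}$ when $V$ and $B$ are drawn independently given $Z$. Then $I(V;B\mid Z)\ge(p\ell-1)\log2$.*

**Fact A.4** (Gribelyuk et al., 2026, Theorems 1.2 and 1.5). *There is a mechanism that is $\alpha$-accurate with probability at least $9/10$, for every $P$ and every analyst, and uses*

$$\big(\alpha^{-2}+\min\{\sqrt k/\alpha,\sqrt d/\alpha^2\}\big)\operatorname{polylog}(k/\alpha)$$

*records.*

## B Proofs

We begin with the lower bound, which is independent of the rest. The upper bound then takes four steps.

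1. Anything predictable from each of several reused blocks is nearly as predictable from fresh blocks.
2. Posterior sampling therefore reduces a potential that measures common secrets, which gives Theorem 4.
3. A private holdout supplies accurate estimates at a cost governed by the number of alarms.
4. Many alarms would make the analyst's view a common secret, contradicting Theorem 4.

### B.1 Proof of Theorem 2

The bound $c/\alpha^2$ is the standard one for distinguishing coins with biases $\frac12\pm2\alpha$.

Let $G$ be the largest power of two with $G\le(200\alpha)^{-2}$. For an integer $R\ge1$, put $M=10^4\lceil\sqrt R\rceil$. We show that $n^*>G\sqrt R/100$ whenever

$$GMR\log2\le K,\qquad R+\lceil\log_2(GM)\rceil\le d,\qquad GR\le k.$$

For a small constant $c'$, the choice $R=\lfloor c'\min\{(K/G)^{2/3},d,k/G\}\rfloor$ meets these conditions if it is positive, and it gives the theorem. If it is zero, then $\mathcal R=O(\alpha^{-2})$ and the coin bound suffices.

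**The prior.** There are $G$ groups of $M$ users, and $g(i)$ denotes the group of user $i$. Each user has an independent uniform key $z_i\in\{\pm1\}^R$, and $P$ is uniform on the records $(i,z_i)$. The analyst knows all keys, so $I(U;P)\le K$.

**The analyst.** Each user has a score, initially zero, and is *active* until that score first exceeds $10\sqrt R$. In stage $t=1,\dots,R$, the analyst draws independent uniform values $\theta_{tg}\in[-1,1]$, and then independent signs $\xi_{ti}$ with means $\theta_{t,g(i)}$. It sets $\gamma_{ti}=\xi_{ti}z_{it}$ for active users and $\gamma_{ti}=0$ for the others.

Let $\mathsf H$ be a $G\times G$ Hadamard matrix. The analyst asks the $G$ queries $(1+f_h)/2$, where

$$f_h(i,z)=\mathsf H_{h,g(i)}\,\gamma_{ti}\,z_t$$

and $f_h=0$ on strings that encode no user. Then $f_h(P)=(\mathsf Hy_t)_h/G$, where $y_{tg}$ is $1/M$ times the sum of $\xi_{ti}$ over the active users of group $g$.

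The answers give estimates $\hat f_h$ of $f_h(P)$. Let $a_t$ be $\mathsf H^\top\hat f$, clipped to $[-1,1]^G$. If the answers are $\alpha$-accurate, then $\|a_t-y_t\|_2\le2\alpha G$, and hence

$$\frac1G\sum_g|a_{tg}-y_{tg}|\le2\alpha\sqrt G\le0.01.\tag{2}$$

The analyst adds $a_{t,g(i)}(\xi_{ti}-\theta_{t,g(i)})$ to the score of each active user $i$.

Suppose now that a mechanism with $n\le G\sqrt R/100$ records succeeds with probability at least $9/10$.

**Users outside the sample.** For an active user outside the sample, $\gamma_{ti}$ is a uniform sign, independent of $\theta_t$, $\xi_t$ and the past. Given $\theta_t$ and the past, $a_t$ is therefore independent of $\xi_{ti}$. The user's score is a martingale with variance at most $R$. By Kolmogorov's inequality, it ever exceeds $10\sqrt R$ with probability at most $0.01$.

Sampled users form at most a $0.01$ fraction of all users. The average of all $\xi_{ti}$ in group $g$ has expected distance at most $M^{-1/2}\le0.01$ from $\theta_{tg}$. Thus $\mathbb E|y_{tg}-\theta_{tg}|\le0.03$ on average over $g$.

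By (2) and the success probability, $\mathbb E|a_{tg}-y_{tg}|\le0.21$ on average over $g$. Since $a\theta\ge\theta^2-|a-\theta|$,

$$\sum_{t,g}\mathbb E[a_{tg}\theta_{tg}]\ge GR\big(\tfrac13-0.24\big)\ge\frac{GR}{12}.$$

**Users in the sample.** Suppose that group $g$ has $m$ active sampled users in stage $t$, and that their signs sum to $s$. Given the past and the mechanism's view in this stage, $\theta_{tg}$ has mean $s/(m+2)$, by Laplace's rule of succession. The expected increase in their total score is therefore

$$\mathbb E[a_{tg}(s-m\theta_{tg})]=2\,\mathbb E[a_{tg}\theta_{tg}].$$

The expected final total score of the sampled users is thus at least $GR/6$. But no score ever exceeds $10\sqrt R+2\le12\sqrt R$. Hence $n\ge G\sqrt R/72$, a contradiction. $\square$

### B.2 Proof of Theorem 4

**Lemma B.1** (from reused to fresh data). *Let $\mathbf B=(B_0,\dots,B_r)$ consist of fresh blocks of $b$ records. Let $Y$ be a garbling of $\mathbf B$ with $I(Y;\mathbf B\mid B_j)\le a$ for every $j$. If $F=(F_1,\dots,F_r)$ consists of further fresh blocks of $b$ records, then*

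$$I(Y;\mathbf B\mid F)\le(1+r/2)\,a+2^{-r}bd.$$

*Proof.* Put $h=H(Y\mid\mathbf B)$, so that $H(Y\mid B_j)\le h+a$ for every $j$.

Place a fresh block at every node of a complete binary tree of depth $r$. At each leaf, apply the garbling, with independent coins, to the blocks on the path from the root. Let $\mathbf Y_j$ collect the $2^{r-j}$ outputs below a fixed node of depth $j$, and define

$$w_j=2^{j-r}H(\mathbf Y_j\mid F_{\le j}).$$

For $j\ge1$, split $\mathbf Y_{j-1}=(\mathbf Y,\mathbf Y')$ according to the two children of the node. Let $B$ be the block at the first child. Since conditioning reduces entropy,

$$H(\mathbf Y_{j-1}\mid F_{<j})\ge H(\mathbf Y\mid F_{\le j})+H(\mathbf Y'\mid F_{<j},B)-I(\mathbf Y;\mathbf Y'\mid F_{<j},B).$$

The block $B$ is not used to generate $\mathbf Y'$, so it can take the place of $F_j$. The first two terms on the right therefore both equal $H(\mathbf Y_j\mid F_{\le j})$.

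Every output in $\mathbf Y$ has $B$ as its $j$-th block, so $H(\mathbf Y\mid F_{<j},B)\le2^{r-j}(h+a)$. Conditioning on all blocks gives $H(\mathbf Y\mid\mathbf Y',F_{<j},B)\ge2^{r-j}h$. The mutual information term is thus at most $2^{r-j}a$, and

$$w_{j-1}\ge w_j-a/2.$$

All leaves share the root block, whose entropy is at most $bd$. Hence $w_0\le2^{-r}bd+h+a$. The claim follows from $I(Y;\mathbf B\mid F)=w_r-h$. $\square$

**The potential.** For a finite-valued $W$ jointly distributed with $P$, for $\kappa\ge1$, and for a fresh block $B$ of $b$ records, define

$$\varphi_{b,\kappa}(W)=I(W;P)-\kappa\,I(W;P\mid B),\qquad\Phi_{b,\kappa}(\pi)=\sup_W\varphi_{b,\kappa}(W).$$

Since $I(W;P\mid B)=I(W;P)-I(W;B)$, we have $0\le\Phi_{b,\kappa}(\pi)\le bd$. Write $\pi_Z$ for the posterior given $Z$.

**Lemma B.2** (posterior sampling). *Let $r\ge4$, let $W$ be finite-valued, and let $\mathbf B$ be as in Lemma B.1. Draw $Y$, using new coins, from the conditional law of $W$ given $\mathbf B$. Then*

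$$\varphi_{rb,\kappa}(Y)\ge I(W;B_0)-\kappa(1+r/2)\,I(W;\mathbf B\mid B_0)-\kappa2^{-r}bd,\tag{3}$$

*and consequently*

$$\varphi_{rb,\kappa}(Y)\ge\varphi_{b,r\kappa}(W)-\kappa2^{-r}bd.\tag{4}$$

*Proof.* The variables $Y,\mathbf B,P,F$ form a Markov chain in this order. Therefore

$$\begin{aligned}\varphi_{rb,\kappa}(Y)&=\kappa I(Y;F)-(\kappa-1)I(Y;P)\\&\ge\kappa I(Y;F)-(\kappa-1)I(Y;\mathbf B)\\&=I(Y;\mathbf B)-\kappa I(Y;\mathbf B\mid F).\end{aligned}$$

The pair $(Y,\mathbf B)$ has the law of $(W,\mathbf B)$. Hence $I(Y;\mathbf B)\ge I(W;B_0)$, and by exchangeability $I(Y;\mathbf B\mid B_j)=I(W;\mathbf B\mid B_0)$ for every $j$. Lemma B.1 gives (3).

For (4), put $a'=I(W;P\mid B_0)$. Then $I(W;B_0)=I(W;P)-a'$ and $I(W;\mathbf B\mid B_0)\le a'$. Finally, $1+\kappa(1+r/2)\le r\kappa$. $\square$

**Lemma B.3** (one phase). *For every prior $\pi$ and all integers $r\ge4$ and $M\ge1$, there is a garbling $Z$ of at most $M(r+1)b$ records such that*

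$$\mathbb E\,\Phi_{b,r\kappa}(\pi_Z)\le\frac{\Phi_{rb,\kappa}(\pi)}M+1+\kappa2^{-r}bd.$$

*Proof.* Let $Z_0$ be constant. Given $Z_{t-1}$, work under the posterior $\pi_{Z_{t-1}}$. Choose $W$ whose value $\varphi_{b,r\kappa}(W)$ is within $1$ of the supremum. Generate $Y_t$ as in Lemma B.2 from new records, and put $Z_t=(Z_{t-1},Y_t)$.

Both terms of $\varphi_{rb,\kappa}$ obey the chain rule. Thus (4) gives

$$\Phi_{rb,\kappa}(\pi)\ge\varphi_{rb,\kappa}(Z_M)\ge\sum_{t=0}^{M-1}\Big(\mathbb E\,\Phi_{b,r\kappa}(\pi_{Z_t})-1-\kappa2^{-r}bd\Big).$$

One of $Z_0,\dots,Z_{M-1}$ therefore satisfies the claim. $\square$

*Proof of Theorem 4.* Choose

$$N=\Big\lceil\sqrt{\log D/\log\log D}\Big\rceil,\qquad r=\lceil C\log D\rceil,\qquad M=\big\lceil2(r^{N+1}D)^{1/N}\big\rceil,$$

with $C$ large enough that $r\ge4$ and $r^ND\le2^r$. Put $b_j=r^{N+1-j}b$ and $\kappa_j=r^j$.

For $j=0,\dots,N-1$, apply Lemma B.3 with parameters $(b_{j+1},\kappa_j)$ to the posterior given all earlier outputs. Let $Z$ collect the outputs. Let $x_j$ be the expected value of $\Phi_{b_j,\kappa_j}$ at the posterior after $j$ phases. Since $\kappa_j2^{-r}b_{j+1}d\le1$, we have

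$$x_0\le r^{N+1}D,\qquad x_{j+1}\le x_j/M+2.$$

It follows that $x_N\le5$.

Let $V$ be finite-valued. Apply (3) under each posterior $\pi_Z$, with $W=V$ and $\kappa=r^N$. Take $B_0=B$, and take $B_1,\dots,B_r$ from $S$. The left side of (3) is at most $\Phi_{b_N,\kappa_N}(\pi_Z)$. Averaging over $Z$ gives

$$I(V;B\mid Z)\le r^N(1+r/2)\,I(V;S\mid B,Z)+6.$$

The construction uses at most $NM(r+1)r^Nb$ records. For large $C_0$, both $NM(r+1)r^N$ and $r^N(1+r/2)$ are at most $\Lambda$. This proves (1).

For general $V$, write $I(V;S\mid B,Z)=I(V;B,S\mid Z)-I(V;B\mid Z)$. Both terms are finite and are limits of the corresponding terms for increasingly fine finite quantizations of $V$. So (1) passes to the limit. $\square$

### B.3 Proof of Theorem 1

If $K>k^2$, the theorem follows from Fact A.4. Assume $K\le k^2$, and set

$$\begin{gathered}L=C_1\log(kd/\alpha),\qquad D=(dL/\alpha)^{10},\qquad\Lambda=\Lambda(D),\qquad\tau=\frac{\alpha}{4800\Lambda L},\\ b=\lceil L/\tau^2\rceil,\qquad E=\max\{1,\lceil(K\alpha^2)^{1/3}\rceil\},\qquad\ell=\lceil1000\Lambda(K/E+1)\rceil.\end{gathered}\tag{6}$$

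Since $\Lambda(D)=D^{o(1)}$, a sufficiently large $C_1$ ensures

$$bd\le D,\qquad e^L\ge(100k\ell/\tau)^{10}.\tag{7}$$

#### The holdout

The following construction and its analysis adapt those of Gribelyuk et al. (2026).

**Lemma B.4.** *The estimates in Algorithm 1 can be computed from $L^{O(1)}(\tau^{-2}+\sqrt\ell/\tau)$ additional records so that, with probability at least $0.98$, the holdout never halts and every estimate satisfies $|\mu-q(P)|\le\tau$.*

*Proof.* Fix $P$, $U$ and $Z$. Put $\rho=\tau/(6L)$ and $J=\lceil\log_2(2/\rho)\rceil$. Then $\rho\ge\tau^2$ and $J\le L\le1/\tau$.

**Construction.** Take $J$ independent samples $X^{(1)},\dots,X^{(J)}$, each of size

$$m=\big\lceil CL^2(\rho^{-2}+\sqrt\ell/\rho)\big\rceil.$$

Maintain weight functions $w_j:\mathcal X\to[0,2]$, initially equal to $1$. For the current query, put

$$\mu_j=\frac1m\sum_{i=1}^mw_j(X_i^{(j)})\,q(X_i^{(j)}).$$

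For $1\le j<J$, *inner monitor* $j$ has threshold $5\rho$ and scale $\sigma=\rho/(6L)$. On each query, scan all $j<J$ and both signs $s$, giving $s(\mu_{j+1}-\mu_j)$ to monitor $j$. At an alarm, update

$$w_j\leftarrow w_j+s\rho q,\qquad w_{j+1}\leftarrow w_{j+1}-s\rho q/4,$$

except that $w_J$ never changes. Clip the weights to $[0,2]$ and restart the scan. After a scan without alarms, return $\mu=\mu_1$.

The holdout halts if monitor $j$ reaches $\ell_j=\lfloor6J4^{-j}\rho^{-2}\rfloor+1$ alarms. Call the outer monitor number $0$, and put $\ell_0=\ell$ and $\ell_J=0$.

**Privacy.** Let $O$ record the outcomes of all monitors. The queries, weights and predictions are functions of the earlier outcomes. Only monitors $j-1$ and $j$ access $X^{(j)}$, and their inputs change by at most $2/m$ when one of its records is replaced.

These monitors have at most $\ell_{j-1}+\ell_j$ rounds in total, and each round is $(2/(m\sigma),0)$-DP by Fact A.1. Moreover,

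$$4^j(\ell_{j-1}+\ell_j)=O(\ell+J\rho^{-2}).$$

For large $C$, Fact A.2 therefore shows that $O$ is $(2^{-j},e^{-L})$-DP as a function of $X^{(j)}$.

**Reference weights.** Fix $j$, and write $X_i=X_i^{(j)}$ and $\epsilon=2^{-j}$. Let $p_i$ be the conditional law of $X_i$ given $(O,X_{<i})$. Let $u_{ji}$ be $P(X_i)/p_i(X_i)$, clipped to $[e^{-\epsilon},e^\epsilon]$. Then $u_{ji}\in[0,2]$ and $|u_{ji}-1|\le2\epsilon$.

For every query determined by $O$, the mean of $u_{ji}q(X_i)$ given $(O,X_{<i})$ differs from $q(P)$ by at most

$$\Delta_i=\sum_x\big(P(x)-e^\epsilon p_i(x)\big)_++\sum_x\big(e^{-\epsilon}p_i(x)-P(x)\big)_+.$$

Let $X'\sim P$ be independent. The laws of $(O,X_{<i},X_i)$ and $(O,X_{<i},X')$ satisfy the privacy inequality in both directions. Hence $\mathbb E\Delta_i\le2e^{-L}$.

Apply Markov's inequality to the average of the $\Delta_i$, and the Azuma–Hoeffding inequality conditionally on $O$. Except with probability $4e^{-L}/\rho+2ke^{-m\rho^2/8}$, all queries that are asked satisfy

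$$\Big|\frac1m\sum_iu_{ji}\,q(X_i)-q(P)\Big|\le\rho.\tag{8}$$

There are at most $8k\tau^{-6}$ inner tests. By (7) and Fact A.1, with probability at least $0.98$, inequality (8) holds for all $j$ and all inner noise differences are at most $\rho$. We work on this event.

Since $|u_{Ji}-1|\le\rho$, we may redefine $u_{Ji}=1$. Then (8) holds for $j=J$ with bound $2\rho$.

**Counting inner alarms.** Define

$$\Psi=\sum_{j<J}\frac{4^j}m\sum_i\big(w_j(X_i^{(j)})-u_{ji}\big)^2.$$

Initially, $\Psi\le4J$. Let $\eta_j$ be $\mu_j$ minus the $u_j$-weighted average in (8), so that $\eta_J=0$.

An alarm of monitor $j$ implies $s(\mu_{j+1}-\mu_j)\ge4\rho$, and hence $s(\eta_{j+1}-\eta_j)\ge\rho$. Clipping cannot increase $\Psi$. The update therefore changes $\Psi$ by at most

$$4^j\big(-2\rho s(\eta_{j+1}-\eta_j)+\tfrac54\rho^2\big)\le-\tfrac34\,4^j\rho^2.$$

Since $\Psi\ge0$, monitor $j$ raises at most $\frac{16}3J4^{-j}\rho^{-2}<\ell_j$ alarms. So the holdout never halts.

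After a scan without alarms, adjacent estimates differ by at most $6\rho$. Thus

$$|\mu_1-q(P)|\le6\rho(J-1)+2\rho\le\tau.\qquad\square$$

#### Counting outer alarms

From now on, $B$ and $S$ are fresh blocks of $b$ and $\Lambda b$ records, used only in the analysis.

**The epochs.** Imagine running all $E$ epochs, each with its raw records. Let $Z_e$ be the history just after the summary of epoch $e$, and let $(B_e,S_e)$ be the raw records that follow. By the chain rule and data processing,

$$\sum_{e=1}^EI(U;B_e,S_e\mid Z_e)\le I(U;P)\le K.$$

The algorithm uses $Z=(e,Z_e)$ with $e$ independent and uniform. Hence

$$I(U;B,S\mid Z)\le K/E.\tag{9}$$

Inequality (1) also holds for this $Z$, because it holds conditionally on $e$ and on the history before the last summary.

**An idealized interaction.** Modify the interaction by clipping each holdout estimate to $[q(P)-\tau,q(P)+\tau]$. If the holdout halts, use $q(P)$ as the estimate from then on. By Lemma B.4, the real and idealized interactions coincide with probability at least $0.98$. We analyze the idealized one.

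Let $T$ be the sequence of outcomes of the outer monitor, padded to a bit string of length $k'=2(k+\ell)$. The triple $(U,Z,T)$ determines all queries, all predictions and the final set $A$.

Call $B$ *good* if $|q(B)-q(P)|\le\tau$ for every query asked. Since $B$ is fresh, Hoeffding's inequality and (7) give

$$\Pr[B\text{ is not good}]\le2ke^{-2L}\le\frac1{100k'}.\tag{10}$$

**Lemma B.5.** *In the idealized interaction,*

$$I(T;S\mid B,U,Z)\le\frac{\ell}{100\Lambda}+1.$$

*Proof.* Let $\Omega$ consist of $P$, $U$, $Z$, the holdout records and the noise of the inner monitors. Given $\Omega$, each input to the outer monitor is a function of its earlier outcomes. Let $p(\cdot\mid\Omega)$ be the conditional law of $T$.

Let $\hat p(\cdot\mid B,U,Z)$ be the law of the outcome string when $q(B)$ is used as the estimate for every query $q$. Along any fixed outcome string, both procedures have the same queries and predictions.

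If $B$ is good, their monitor inputs along $T$ differ by at most $2\tau$. There are at most $\ell$ rounds, and the scale is $200\Lambda\tau$. Fact A.1 then gives

$$p(T\mid\Omega)\le e^{\ell/(100\Lambda)}\,\hat p(T\mid B,U,Z).$$

Put $\tilde p=(\hat p+2^{-k'})/2$, which is a distribution on $\{0,1\}^{k'}$. Since $T$ is independent of $(B,S)$ given $\Omega$,

$$I(T;S\mid B,U,Z)\le H(T\mid B,U,Z)-H(T\mid\Omega)\le\mathbb E\log\frac{p(T\mid\Omega)}{\tilde p(T\mid B,U,Z)}.$$

The logarithm is at most $\log2+\ell/(100\Lambda)$ when $B$ is good, and it is always at most $(k'+1)\log2$. The claim follows from (10). $\square$

*Proof of Theorem 1.* Apply (1) to $V=(U,T)$. The chain rule, (9) and Lemma B.5 give

$$I(V;B\mid Z)\le\Lambda\Big(\frac KE+\frac\ell{100\Lambda}+1\Big)+6\le0.011\,\ell+6.$$

Let $p$ be the probability that the outer monitor raises $\ell$ alarms and that $B$ lies in the final set $A$. Each alarm at least halves $\nu(A)$, and $\nu$ is the law of $B$ given $Z$. If $V$ and $B$ were independent given $Z$, this event would therefore have probability at most $2^{-\ell}$. Fact A.3 yields

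$$(p\ell-1)\log2\le0.011\,\ell+6.$$

Since $\ell\ge1000$, we obtain $p\le0.03$.

By Fact A.1 and (7), except with probability $0.01$, all noise differences of the outer monitor are at most $1200\Lambda\tau L=\alpha/4$. On this event, two things hold.

- Every answer $v$ satisfies $|v-q(P)|\le3\alpha/4+\tau\le\alpha$.
- Every alarm has $s(\mu-v)\ge\alpha/4>2\tau$. A good block then satisfies $s(q(B)-v)>0$, so it is never removed from $A$.

The real interaction can thus fail only if it differs from the idealized one, the outer noise is large, $B$ is not good, or the event defining $p$ occurs. The total probability is at most

$$0.02+0.01+0.01+0.03<0.1.$$

It remains to count records. The algorithm uses at most

$$3\Lambda bE+L^{O(1)}\Big(\frac1{\tau^2}+\frac{\sqrt\ell}\tau\Big)\le(\Lambda L)^{O(1)}\Big(\frac E{\alpha^2}+\frac{\sqrt{K/E}}\alpha\Big)\le(\Lambda L)^{O(1)}\Big(\frac1{\alpha^2}+\frac{K^{1/3}}{\alpha^{4/3}}\Big).$$

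Both $D$ and $L$ are bounded by polynomials in $\max\{d/\alpha,\log k\}$, and $L=O(\log k+\log(d/\alpha))$. Hence the prefactor is at most $\Gamma$. $\square$

### B.4 Proof of Theorem 5

Let $n=n^*(K,d,k,\alpha/2)$. Consider deterministic mechanisms that see each query only after it has been rounded down pointwise to multiples of $\alpha/4$, and that answer with multiples of $\alpha/4$ in $[0,1]$. There are finitely many of them. Call this set $\mathcal M$.

Take any finitely supported distribution over pairs consisting of a distribution $P$ and an analyst from the collection. Let $U$ be the analyst's index together with its coins. Then $I(U;P)\le K$.

By the definition of $n^*$, some mechanism is $\alpha/2$-accurate with probability at least $9/10$ against this analyst, composed with the rounding of queries and answers. The two roundings add at most $\alpha/2$ to the error. After fixing the mechanism's coins, we obtain a member of $\mathcal M$ whose average failure probability is at most $1/10$.

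Associate with each pair the vector of failure probabilities of the members of $\mathcal M$. The closed convex hull of these vectors is compact, and each of its points has a coordinate of at most $1/10$. By the minimax theorem, a single mixture over $\mathcal M$ has failure probability at most $1/10$ for every pair.

For the converse, fix the keys in Appendix B.1 in every possible way. This gives at most $2^{GMR}\le e^K$ randomized analysts. A mechanism that is accurate for all of them and for every $P$ is accurate in the experiment of Appendix B.1, so the same lower bound applies. When $R=0$, the single analyst who asks for the coin's bias suffices. $\square$
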